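\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\mcY}{\mathcal{Y}}
\newcommand{\mcD}{\mathcal{D}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\mcW}{\mathcal{W}}
\newcommand{\mcT}{\mathcal{T}}
\newcommand{\mcM}{\mathcal{M}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\err}{\mathrm{err}}
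\newcommand{\obl}{\mathrm{obl}}
\newcommand{\mal}{\mathrm{mal}}
\newcommand{\ada}{\mathrm{ada}}
\newcommand{\tar}{\mathrm{tar}}
\newcommand{\name}{\mathrm{name}}

\title{A Characterization of List-Decodable Learnability,\\ and the Exponential Price of Adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hypothesis class can be learned from clean data with lists of $K$ labels if and only if its $K$-DS dimension $d$ is finite. We ask how long the lists must be when only an $\alpha$ fraction of the training data is clean and an adversary supplies the rest.

Against an oblivious adversary, we determine the optimal worst-case error exactly, for every $\alpha$ and every list size at least $K$. Lists of size $O(K/\alpha\eps)$ achieve error $\eps$, whatever the dimension.

Against an adversary that first sees the clean sample, we show that for $\alpha\le 1/2$ the optimal list size is $K\cdot(1/\alpha\eps)^{\Theta(d)}$ in the worst case, \emph{no matter how large the sample is}. The gap persists for single predictions at a small noise rate $\eta$. There, the optimal error is $\Theta(\eta)$ against oblivious noise and $\Theta(\min\{1,\eta d\})$ against adaptive noise. No such gap exists in binary classification. Our lower bound combines Ruzsa--Szemer\'edi graphs with secret sharing.
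\end{abstract}

\newpage
\section{Introduction}
\label{sec:intro}

The theory of PAC learning with large label spaces is by now well developed for clean data. The DS dimension of \cite{DS14} characterizes multiclass learnability \cite{BCD22}, and its generalization, the $K$-DS dimension, characterizes learnability with lists of $K$ labels \cite{CP23}. In both cases, the worst-case sample complexity is linear in the dimension and independent of the number of labels \cite{HMMS26,Pab26}.

However, training data often comes from sources that cannot be trusted. Once most of it is corrupted, a single prediction is hopeless, since the adversary can imitate several different targets. The \emph{list-decodable} framework \cite{BBV08,CSV17} responds by allowing a list of answers. It has been very successful for estimation problems such as mean estimation. If an $\alpha$ fraction of the data is clean, then $O(1/\alpha)$ candidates suffice, in every dimension, even when the adversary inspects the clean points before adding its own. Charikar and Pabbaraju \cite{CP23} give this framework as one of their motivations, and ask whether accurate predictions on test points remain possible under such corruption. Their theorems concern uncorrupted samples.

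There are good reasons to expect a dimension-free answer in classification too. In binary classification, an $\eta$ fraction of corruptions costs $\Theta(\eta)$ in error regardless of the VC dimension, and regardless of whether the adversary sees the sample \cite{KL93,BEK02}. Moreover, over any finite domain, adversaries that see the sample are equivalent to those that do not, once the sample is large enough \cite{BLMT22,BV25}.

We show that this expectation is correct for oblivious adversaries and fails for adaptive ones. Against an adaptive adversary, the DS dimension appears in the \emph{exponent} of the list size, and additional data does not remove it.

\section{Overview of results}
\label{sec:overview}

We address two questions:
\begin{enumerate}
\item \emph{Which classes can be list learned when only an $\alpha$ fraction of the data is clean?}
\item \emph{How long do the lists have to be, and how does this depend on what the adversary sees?}
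\end{enumerate}
Each of $n$ training examples is clean with probability $\alpha$, and is otherwise supplied by an adversary. An \emph{oblivious} adversary sees no examples, and a \emph{malicious} one sees the earlier examples. An \emph{adaptive} adversary sees all the clean examples, and a \emph{targeted} one sees the test example as well. We write
\[
\err^{\obl}_n(\mcH,\alpha,k)\le\err^{\mal}_n(\mcH,\alpha,k)\le\err^{\ada}_n(\mcH,\alpha,k)\le\err^{\tar}_n(\mcH,\alpha,k)
\]
for the optimal error of a $k$-list learner on a clean test example (Definition~\ref{def:model}). Throughout, $K$ is a list size at which $\mcH$ is learnable from clean data, and $k$ is the list size of the robust learner.

At a qualitative level, the four adversaries are equivalent.

\begin{theorem}[Characterization]
\label{thm:char}
The following are equivalent for a class $\mcH$.
\begin{enumerate}
\item The $K$-DS dimension of $\mcH$ is finite for some $K$.
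\item For all $\alpha,\eps\in(0,1)$ there are $k,n$ with $\err^{\tar}_n(\mcH,\alpha,k)\le\eps$.
\item There are $\alpha,k,n$ with $\err^{\obl}_n(\mcH,\alpha,k)<1$.
\end{enumerate}
\end{theorem}

Our main results concern the list size. For integers $k\ge K\ge1$, let $L_0>K$ be an integer that maximizes $\frac{1-k/L}{L/K-1}$. Let $\varphi_{K,k}:[1,\infty)\to[0,1)$ be the piecewise linear function through the points
\begin{equation}
\label{eqn:phi}
(1,0)\qquad\text{and}\qquad\left(\frac LK,\,1-\frac kL\right)\quad\text{for } L=L_0,L_0+1,\dots
\end{equation}
This function gives the exact answer for the two weaker adversaries.

\begin{theorem}[Oblivious and malicious adversaries]
\label{thm:oblivious}
Let $k\ge K\ge1$, $d\ge 1$ and $\alpha\in(0,1)$.
\begin{enumerate}
\item Every class $\mcH$ with $K$-DS dimension at most $d$ satisfies, for all $n\ge3$,
\[
\err^{\mal}_n(\mcH,\alpha,k)\le\varphi_{K,k}(1/\alpha)+12\left(\frac{d\log n}{\alpha n}\right)^{1/3}.
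\]
\item There is a class $\mcH$ with $K$-DS dimension at most $2K$ such that $\err^{\obl}_n(\mcH,\alpha,k)\ge\varphi_{K,k}(1/\alpha)$ for all $n$.
\end{enumerate}
\end{theorem}

We always have $\varphi_{K,k}(1/\alpha)\le K/(4\alpha k)$, so lists of size $O(K/\alpha\eps)$ achieve error $\eps$. For PAC learnable classes ($K=1$) and $\alpha\ge1/(2k)$, the value is
\[
\varphi_{1,k}(1/\alpha)=\frac{1-\alpha}{\alpha}\cdot\frac1{4k-2}.
\]
The dimension affects only the sample size. Our main theorem shows that this changes as soon as the adversary sees the clean sample.

\begin{theorem}[Adaptive and targeted adversaries]
\label{thm:adaptive}
Let $K,d\ge1$.
\begin{enumerate}
\item Every class $\mcH$ with $K$-DS dimension at most $d$ satisfies
\[
\err^{\tar}_n(\mcH,\alpha,k)\le\frac2\alpha\left(\frac Kk\right)^{1/d}+\frac d{\alpha n}.
\]
In particular, $k\ge K(4/\alpha\eps)^d$ and $n\ge 2d/\alpha\eps$ suffice for error $\eps$.
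\item There is a class $\mcH_{K,d}$ with $K$-DS dimension at most $d$ with the following property. Let $\alpha\le1/2$ and $\eps\le1/4$. If $\err^{\ada}_n(\mcH_{K,d},\alpha,k)\le\eps$ for some $n$, then
\[
k>\frac K4\left(\frac1{\alpha\eps}\right)^{d/2000}\qquad\text{and}\qquad k>\frac K2\left(\frac1{24\,d\,\alpha\eps}\right)^{(d-1)/2}.
\]
\end{enumerate}
\end{theorem}

For example, let $K=1$ and $\alpha=1/2$. Two guesses achieve error below $1/4$ for every PAC learnable class against malicious noise. Against adaptive noise, $2^{\Omega(d)}$ guesses can be necessary.

The separation also holds at small noise rates, and for ordinary multiclass learning.

\begin{theorem}[Small noise rates]
\label{thm:small}
Let $d\ge1$ and $\eta=1-\alpha\le1/8$. Every class $\mcH$ with DS dimension at most $d$ satisfies
\[
\inf_n\,\err^{\tar}_n(\mcH,\alpha,k)\le\frac{32\,\eta d}{\log(k+1)}.
\]
Conversely, there is an absolute constant $c_0>0$ such that for all $n$ and all $k\le2^d$,
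\[
\err^{\ada}_n(\mcH_{1,d},\alpha,1)\ge\frac12\min\left\{1,\frac{\eta d}{1-\eta}\right\},\qquad
\err^{\ada}_n(\mcH_{1,d},\alpha,k)\ge c_0\min\left\{1,\frac{\eta d}{\log(2kd)}\right\}.
\]
\end{theorem}

Thus an adaptive adversary that controls a $1/(d+1)$ fraction of the data can force error $1/2$. A malicious adversary with the same budget can force only $1/(2d)$ in the large-sample limit.

The class $\mcH_{1,d}$ has countably many labels. With finitely many labels, the obstacle turns into a lower bound on the sample size.

\begin{corollary}[Finitely many labels]
\label{cor:finite}
For all $d\ge1$ and $p\ge2$, there is a class $\mcH$ with at most $p$ labels and DS dimension at most $d$ such that $\err^{\ada}_n\big(\mcH,\frac d{d+1},1\big)\ge\frac14$ for all $1\le n\le\log_2(p)/(9d^3)$.
\end{corollary}

For fixed $d\ge5$, empirical risk minimization achieves error below $1/4$ here with $O(\log p)$ examples, by uniform convergence \cite{BCHL95}. So the classical $\log p$ factor, which the DS dimension eliminates for clean data, is unavoidable under adaptive noise.

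\begin{remark}
Theorems~\ref{thm:oblivious}--\ref{thm:small} describe the worst class with given parameters, and a particular class may be easier. For instance, the bound $\varphi_{1,k}(1/\alpha)$ extends to adaptive adversaries whenever uniform convergence holds (Proposition~\ref{prop:uc}). We do not determine the constant in the exponent of Theorem~\ref{thm:adaptive}. As $\alpha\eps\to0$, the exponent lies between $(d-1)/2$ and $d$.
\end{remark}

\paragraph{Roadmap.} Section~\ref{sec:prelim} defines the model. Section~\ref{sec:necessity} proves the lower bounds for oblivious adversaries.

The main work is the adaptive lower bound. We want a single corrupted sample to have many equally likely explanations, each of which declares a different $\alpha$ fraction of it clean, and we want these explanations to disagree at the test point. If there are far more than $1/\alpha$ explanations, their clean parts overlap heavily. In a learnable class, such overlaps tend to force agreement. Section~\ref{sec:graphs} constructs bipartite graphs that describe an overlap pattern avoiding this. They are dense, they are covered by large induced matchings, and their complements have no large induced matching. Section~\ref{sec:adaptive} turns any such graph into a hypothesis class. A secret sharing scheme gives each explanation a piece of information that its own clean examples never reveal, and the adversary rewrites this piece after seeing the sample.

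Section~\ref{sec:sufficiency} gives the learning algorithms. One is a vote over subsamples. The other is a multiplicative weights procedure that attains $\varphi_{K,k}$.

\subsection{Other related work}

\paragraph{Binary classification with noise.} Malicious noise was introduced in \cite{Val85}, and our oblivious lower bound follows the indistinguishability argument of \cite{KL93}. Randomized hypotheses improve on the error $\eta/(1-\eta)$ of deterministic ones \cite{CDF99}, and the optimal error for binary classes is $\eta/(2(1-\eta))$ \cite{Bla26}. This is the value of $\varphi_{1,1}$ for $\eta\le1/2$. Theorem~\ref{thm:oblivious} extends it to all label spaces and list sizes, without uniform convergence. The nasty adversary of \cite{BEK02} may also choose which examples to replace, so our adaptive lower bounds apply to it.

\paragraph{The power of adaptivity.} The equivalences of \cite{BLMT22,BV25} require a sample size that grows with the logarithm of the size of the example space, so they are consistent with our results. A polynomial separation in sample complexity is known for robust mean testing \cite{CHL23}. Closest to our lower bound is recent work on adaptive insertion of \emph{correctly labeled} examples \cite{LPS26}. There, \cite{ADP26} show that linearly many insertions can make a class of DS dimension $2$ unlearnable. Our adversary may insert incorrect labels, so some error is unavoidable from the start. Our question is whether the error and the list size must grow with the dimension. An error of order $\eta d$ was known for \emph{targeted} poisoning of binary classes \cite{GKM21,HKM22}. We obtain it without access to the test point.

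\paragraph{Techniques.} Voting over subsamples is a standard defense against poisoning \cite{GKM21,HKM22}, and our version builds on the weak list learners of \cite{BCD22,CP23}. Running multiplicative weights \cite{FS97} over a sample-based cover follows \cite{CEH25}. Labels that encode subsets of the domain originate in the lower bounds for empirical risk minimization of \cite{DSBS15,DS14}. We also use the dense Ruzsa--Szemer\'edi graphs of \cite{AMS12} and the secret sharing scheme of \cite{ISN87}.

\section{Preliminaries and Definitions}
\label{sec:prelim}

\paragraph{Notation.} We take the domain $\mcX$ and the label space $\mcY$ to be countable, to avoid questions of measurability. A distribution $\mcD$ on $\mcX\times\mcY$ is realizable by $\mcH\subseteq\mcY^\mcX$ if some $h\in\mcH$ has $h(x)=y$ almost surely, and similarly for samples. A $k$-list hypothesis $\mu$ maps each point to a set of at most $k$ labels. Its error is $\err_\mcD(\mu)=\Pr_{(x,y)\sim\mcD}[y\notin\mu(x)]$. We write $(z)_+=\max(z,0)$ and $\N=\{1,2,\dots\}$. Logarithms are natural unless a base is given. We will use that $\E[1/(m+1)]\le1/(\alpha(n+1))$ for $m\sim\mathrm{Bin}(n,\alpha)$.

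\subsection{Dimensions and learnability}

\begin{definition}[$K$-DS dimension \cite{DS14,CP23}]
Two vectors in $\mcY^t$ are \emph{$i$-neighbors} if they differ in coordinate $i$ and nowhere else. A sequence $S\in\mcX^t$ is \emph{$K$-DS shattered} by $\mcH$ if $\mcH|_S$ contains a finite nonempty set $F$ in which every vector has at least $K$ $i$-neighbors for every $i\in[t]$. The \emph{$K$-DS dimension} is the supremum of the lengths of such sequences. The DS dimension is the case $K=1$.
\end{definition}

We use the one-inclusion list algorithm only through the following guarantee.

\begin{fact}[\cite{CP23,Pab26}]
\label{fact:oig}
Let $\mcH$ have $K$-DS dimension at most $d$. There is a map $\mcA$ from finite realizable multisets of examples to $K$-list hypotheses with the following property. For every realizable sequence $z_0,\dots,z_t$, where $z_i=(x_i,y_i)$, at most $d$ indices $i$ satisfy $y_i\notin\mcA(\{z_j:j\ne i\})(x_i)$.
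\end{fact}

The case $t=d$ is in \cite[Section 7]{CP23}, and is all that Theorem~\ref{thm:adaptive} needs. The general case is in \cite[Theorem 1 and Section 2.2]{Pab26}. By exchangeability, $\mcA$ has expected error at most $d/(t+1)$ when trained on $t$ i.i.d.\ examples from a realizable distribution.

\subsection{Adversaries}

\begin{definition}[List-decodable learning]
\label{def:model}
Let $\mcD$ be realizable by $\mcH$, and let $\alpha\in(0,1)$. Each of $n$ positions is independently \emph{clean} with probability $\alpha$, and \emph{dirty} otherwise. The clean positions and the test example $(x,y)$ are independent draws from $\mcD$. A possibly randomized adversary, who knows $\mcD$, fills the dirty positions with arbitrary elements of $\mcX\times\mcY$. The adversary is
\begin{itemize}
\item \emph{oblivious} if it fills them with independent draws from a fixed distribution;
\item \emph{malicious} if it fills each position knowing only the earlier positions;
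\item \emph{adaptive} if it fills them knowing all the clean positions and their examples;
\item \emph{targeted} if it also knows the test example.
\end{itemize}
A possibly randomized learner sees the $n$ examples, but not which of them are clean, and outputs a $k$-list hypothesis $\mu$. The quantities $\err^{\obl}_n,\err^{\mal}_n,\err^{\ada}_n,\err^{\tar}_n$ are the infimum over learners of the supremum of $\Pr[y\notin\mu(x)]$ over $\mcD$ and adversaries of the given kind.
\end{definition}

We record the properties of $\varphi=\varphi_{K,k}$ that we need. The points in \eqref{eqn:phi} with $L\ge L_0$ lie on a concave increasing curve, and $L_0$ maximizes the slope from $(1,0)$. Hence $\varphi$ is concave and strictly increasing, and
\begin{equation}
\label{eqn:phi-dominates}
\varphi(L/K)\ge1-k/L\qquad\text{for all integers }L\ge K.
\end{equation}
Its initial slope is $\frac{K(L_0-k)}{L_0(L_0-K)}\le1$. The inequality $1-z\le1/(4z)$ gives $\varphi(u)\le Ku/(4k)$. For $K=1$ one can take $L_0=2k$, and the initial slope is $1/(4k-2)$.

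\section{Finite \texorpdfstring{$K$}{K}-DS dimension is necessary}
\label{sec:necessity}

We begin with the lower bounds that do not need adaptivity. The first is the usual lower bound for list learning.

\begin{proposition}
\label{prop:necessity}
If the $K$-DS dimension of $\mcH$ is infinite for every $K$, then $\err^{\obl}_n(\mcH,\alpha,k)=1$ for all $\alpha,k,n$.
\end{proposition}
\begin{proof}
Take a $K$-DS shattered sequence of length $t$, with witness $F$. Draw the target uniformly from $F$ and the points uniformly from the sequence. Let the adversary draw from $\mcD$ as well. The test point appears in the sample with probability at most $n/t$. If it does not, then even given the labels of all the other points, its label is uniform over at least $K+1$ values. So the learner succeeds with probability at most $n/t+k/(K+1)$. Now let $t,K\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oblivious}, part 2]
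Let $\mcX=\{1,2\}\times\N$ and $\mcY=\N$. Let $\mcH$ consist of the functions that take at most $K$ values on each half $\{c\}\times\N$.

Suppose that a $K$-DS shattered sequence, with witness $F$, has more than $K$ points in one half. Choose $f\in F$ with the most distinct labels on these points. Some coordinate $i$ among them carries a repeated label. The vector $f$ and its $i$-neighbors take at least $K+1$ values at $i$, so one of the neighbors has more distinct labels than $f$. This is a contradiction, so the dimension is at most $2K$.

Let $L_1/K\le1/\alpha\le L_2/K$ be the first coordinates of two consecutive points in \eqref{eqn:phi}. Write $1/\alpha=\rho_1L_1/K+\rho_2L_2/K$ with $\rho_1+\rho_2=1$. Then $\varphi_{K,k}(1/\alpha)=\sum_c\rho_c(1-k/L_c)_+$.

For $c=1,2$, draw a uniform $K$-subset $B_c\subseteq[L_c]$, and give each point of half $c$ an independent uniform label from $B_c$. Fix a large $M$. A clean example lies in half $c$ with probability $\rho_c$, and has a uniform second coordinate in $[M]$. A dirty example lies in half $c$ with probability $\alpha\rho_c(L_c/K-1)/(1-\alpha)$, and these two probabilities sum to $1$. It has a uniform second coordinate in $[M]$ and a uniform label from $[L_c]\setminus B_c$.

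With probability $1-o(1)$ as $M\to\infty$, the $n+1$ second coordinates are distinct. Condition on this event. Given $B_1$ and $B_2$, the training examples have independent halves and labels. Each lies in half $c$ and has label $y$ with probability $\alpha\rho_c/K$, for \emph{every} $y\in[L_c]$. The training sample is therefore independent of $B_1,B_2$. Given the sample and a test point in half $c$, the test label is uniform on $[L_c]$. Hence the error is at least $\sum_c\rho_c(1-k/L_c)_+-o(1)$.
\end{proof}

\section{Dense graphs with large induced matchings and small breadth}
\label{sec:graphs}

The following informal example shows how seeing the sample helps the adversary.

\begin{example}
\label{eg:sets}
Let a hypothesis consist of $d$ subsets of the domain. A point that lies in exactly one of them is labeled by a description of that subset. On distributions supported on such points, learning is easy. We remember the sets seen so far and predict the one that contains the test point.

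An adaptive adversary can forge one more set, which avoids every clean training point but contains most of the remaining support. It then adds a $1/(d+1)$ fraction of examples that lie in the forged set alone. The learner now sees $d+1$ sets, with every training point in exactly one. The test point typically lies in two, the true set and the forged one. For suitably random sets, nothing indicates which is which.
\end{example}

In this example there are $d+1$ \emph{types} of examples, and $d+1$ possible \emph{worlds}, each of which regards all but one of the types as clean. We now allow an arbitrary relation between worlds and types.

\begin{definition}[World graph]
\label{def:graph}
A \emph{world graph} is a finite bipartite graph $G=(\mcW,\mcT,E)$ between worlds and types, in which every world has a neighbor and every type has a non-neighbor. Let $N(w)\subseteq\mcT$ denote the neighborhood of $w\in\mcW$.
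\begin{itemize}
\item The \emph{density} of $G$ is $\min_w|N(w)|/|\mcT|$.
\item The \emph{breadth} of $G$ is the largest size of a set $T$, contained in some $N(w)$, such that for each $a\in T$ there is a world $v$ with $N(v)\cap T=T\setminus\{a\}$.
\item $G$ has \emph{ambiguity} at least $\ell$ if there is a finite list $\mcM$ of nonempty induced matchings, of average size at least $\ell$, such that every edge lies in the same number $c\ge1$ of them.
\end{itemize}
Here, edges $(w_1,a_1),\dots,(w_j,a_j)$ form an induced matching if $a_i\in N(w_{i'})$ holds only for $i=i'$.
\end{definition}

Density will correspond to the clean fraction, breadth to the DS dimension, and ambiguity to the list size. Two small graphs will be useful.
\begin{itemize}
\item A perfect matching with $t\ge2$ edges has density $1/t$, breadth $1$ and ambiguity $t$.
\item The graph $G_d$ of Example~\ref{eg:sets} has $\mcW=\mcT=[d+1]$ and an edge $(w,a)$ whenever $w\ne a$. It has density $d/(d+1)$ and breadth $d$. The matchings $\{(w,a),(a,w)\}$ give ambiguity $2$, with $c=1$.
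\end{itemize}

We need ambiguity that is exponential in the breadth. We start from a nearly complete graph that decomposes into large induced matchings, using the code-based construction of \cite{AMS12}. We then delete edges at random. This keeps the matchings induced, and makes the breadth logarithmic in the number of vertices.

\begin{lemma}
\label{lem:rs}
Let $r\ge2$ be an integer, and let $2^{1-r}\le\nu\le1-2^{1-r}$. There is a world graph with density at least $\nu^2$, ambiguity at least $\nu^22^{r/6}$, and breadth at most $\lceil17r/\log_2(1/\nu)\rceil$.
\end{lemma}
\begin{proof}
Let $\mcW=\mcT=[256]^r$, and put $N=2^{8r}$. In the graph $G^0$, join $w$ and $a$ if they agree in fewer than $r/4$ coordinates. Each world is non-adjacent to at most a $2^r256^{-r/4}=2^{-r}$ fraction of the types. Each type $a$ is non-adjacent to the world $a$.

Let $C\subseteq\F_2^r$ be a maximal linear code whose nonzero words have weight at least $r/4$. By maximality, every vector is within distance $r/4$ of $C$. Hoeffding's inequality then gives $|C|\ge e^{r/8}\ge2^{r/6}$.

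For $z\in C$, let $(w^z,a^z)$ be obtained from $(w,a)$ by exchanging $w_i$ and $a_i$ wherever $z_i=1$. This is an action of $C$ on the edges of $G^0$. If $z\ne z'$, then $w^z$ and $a^{z'}$ agree wherever $z$ and $z'$ differ, so they are non-adjacent. Hence every orbit is an induced matching of size $|C|$, and there are at most $N^2/|C|$ orbits.

Obtain $G$ by keeping each edge of $G^0$ independently with probability $\nu$. The expected degree of a world exceeds $\nu^2N$ by at least
\[
\nu(1-\nu-2^{-r})N\ge\tfrac12\nu(1-\nu)N\ge2^{-r-1}N.
\]
By Hoeffding's inequality and a union bound, the density is below $\nu^2$ with probability at most $2^{8r}\exp(-2^{6r-1})<1/2$.

Let $b=\lceil17r/\log_2(1/\nu)\rceil$. If the breadth exceeds $b$, then there are distinct types $a_0,\dots,a_b$ and distinct worlds $v_0,\dots,v_b$ such that $(v_i,a_j)$ is an edge for all $i\ne j$. This has probability at most $(N^2\nu^b)^{b+1}\le2^{-r(b+1)}<1/2$.

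Fix $G$ for which neither bad event occurs. The nonempty intersections of the orbits with $E$ partition at least $\nu^2N^2$ edges into at most $N^2/|C|$ induced matchings.
\end{proof}

At low densities, an algebraic graph gives a better constant in the exponent. Its matchings come from the Euclidean construction of \cite{Beh46}, which is familiar from matching vector codes \cite{DGY11}.

\begin{lemma}
\label{lem:hyperplanes}
For every prime $p$ and every $d\ge2$, there is a world graph with density at least $1/(p+1)$, breadth at most $d$, and ambiguity at least $(p/d)^{(d-1)/2}$.
\end{lemma}
\begin{proof}
The types are the $1$-dimensional subspaces of $\F_p^{d+1}$, the worlds are the $d$-dimensional subspaces, and adjacency is containment. The density is $(p^d-1)/(p^{d+1}-1)\ge1/(p+1)$. A set $T$ as in the definition of breadth is linearly independent and lies in a world, so $|T|\le d$.

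Let $L=\lceil\sqrt{p/d}\,\rceil$. For $u\in\{0,\dots,L-1\}^{d-1}$, let $a_u$ be spanned by $(1,u,\|u\|^2)$, and let $w_u$ be orthogonal to $(\|u\|^2,-2u,1)$. Then $a_u\subseteq w_v$ if and only if $p$ divides $\|u-v\|^2$. Since $\|u-v\|^2<p$, this happens only for $u=v$. We obtain an induced matching of size $L^{d-1}$. The general linear group acts transitively on the edges, so the images of this matching cover all edges equally often.
\end{proof}

\begin{corollary}
\label{cor:graphs}
For every real $q\ge2$ and integer $d\ge1$, there is a world graph with density at least $1/q$, breadth at most $d$, and ambiguity at least
\[
\max\left\{\tfrac12\,q^{d/480},\ \left(\frac q{4d}\right)^{(d-1)/2}\right\}.
\]
\end{corollary}
\begin{proof}
The perfect matching with $\lfloor q\rfloor$ edges has ambiguity at least $q/2\ge 1$. This gives the first bound for $d<256$. It also gives the second bound when $d=1$ or $q<3$.

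For $d\ge256$, apply Lemma~\ref{lem:rs} with $\nu=q^{-1/2}$ and $r=\lfloor(d/34)\log_2q\rfloor$. We have $r\ge(d/40)\log_2q\ge6\log_2q$, so $\nu$ is in the permitted range. The breadth is at most $d$ and the ambiguity is at least $q^{d/240-1}$. The larger of this number and $q/2$ is at least their geometric mean, which exceeds $\frac12q^{d/480}$.

For $d\ge2$ and $q\ge3$, Bertrand's postulate gives a prime $p$ with $q/4\le p\le q-1$. Lemma~\ref{lem:hyperplanes} then gives the second bound.
\end{proof}

\section{Exponentially long lists are necessary}
\label{sec:adaptive}

We now turn world graphs into a hypothesis class. Giving each type its own independent set, as in Example~\ref{eg:sets}, would make the dimension as large as $|N(w)|$. Instead, the labels of a few types will determine those of many others. At the same time, the labels in a world must reveal nothing about the sets of the types outside it. Secret sharing in the style of \cite{ISN87} achieves both.

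\subsection{The hypothesis class}

Fix a world graph $G$. A \emph{table} $\xi$ assigns a bit $\xi_{v,a}\in\F_2$ to each \emph{non-edge} $(v,a)$. Its \emph{row} $v$ is $\xi_v=(\xi_{v,a})_{a\notin N(v)}$, and its \emph{pattern} is
\[
\Lambda(\xi)=\Big\{a\in\mcT:\sum_{v:\,a\notin N(v)}\xi_{v,a}=1\Big\}.
\]
Every type has a non-neighbor, so $\Lambda$ is a surjective linear map onto the subsets of $\mcT$.

A \emph{key} $s$ assigns a table $s(x)$ to every $x\in\N$, with all but finitely many tables equal to zero. Write $s_v$ for the function $x\mapsto s(x)_v$. The \emph{name} of a type $a$ is
\[
\name_a(s)=\big(G,\ a,\ (s_v)_{v:\,a\notin N(v)}\big).
\]
Two properties follow directly from the definition.
\begin{enumerate}
\item[(P1)] $\name_a(s)$ determines, for every $x$, whether $a\in\Lambda(s(x))$.
\item[(P2)] If $a\in N(w)$, then $\name_a(s)$ does not depend on $s_w$.
\end{enumerate}

The domain is $\mcX=\{0\}\cup\N$. For a world $w$ and a key $s$, define $h=h_{G,w,s}$ by $h(0)=0$ and, for $x\in\N$,
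\[
h(x)=\begin{cases}\name_a(s)&\text{if }\Lambda(s(x))\cap N(w)=\{a\}\text{ for some }a,\\ (\mathsf{reveal},G,w,s)&\text{otherwise.}\end{cases}
\]
Let $\mcH_d$ consist of these functions, where $G$ ranges over the world graphs of breadth at most $d$, one from each isomorphism class. There are countably many labels. Finally, let
\[
\mcH_{K,d}=\{x\mapsto(h(x),f(x)):\ h\in\mcH_d,\ f\in[K]^\mcX\}.
\]

\begin{lemma}
\label{lem:dimension}
The class $\mcH_d$ has DS dimension at most $d$, and $\mcH_{K,d}$ has $K$-DS dimension at most $d$.
\end{lemma}
\begin{proof}
Let $x_1,\dots,x_t$ be DS shattered by $\mcH_d$, with witness $F$. We may assume $t\ge2$. No $x_i$ is $0$. No vector in $F$ contains a $\mathsf{reveal}$ label, because such a label determines the whole vector and rules out neighbors in the other directions. So all labels in $F$ are names.

Take a member of $F$, given by $h=h_{G,w,s}$, and write $h(x_i)=\name_{a_i}(s)$ with $a_i\in N(w)$. We claim that for each $i$, some world is adjacent to all $a_j$ with $j\ne i$ but not to $a_i$. This implies that the $a_i$ are distinct, and that $t$ is at most the breadth of $G$.

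Suppose that the claim fails for $i$. Let $h'$ give an $i$-neighbor of $h$ in $F$. It shares a name with $h$, so $h'=h_{G,w',s'}$ for the same graph $G$. For $j\ne i$, we have $a_j\in N(w')$ and $\name_{a_j}(s')=\name_{a_j}(s)$. Since the claim fails, $a_i\in N(w')$. For the same reason, every world $v$ with $a_i\notin N(v)$ has $a_j\notin N(v)$ for some $j\ne i$, and so $s'_v=s_v$. Therefore $\name_{a_i}(s')=\name_{a_i}(s)$, and (P1) gives $a_i\in\Lambda(s'(x_i))$. As $h'(x_i)$ is a name, $a_i$ is the unique element of $\Lambda(s'(x_i))\cap N(w')$. Thus $h'(x_i)=h(x_i)$, which is a contradiction.

For $\mcH_{K,d}$, at most $K$ labels share a first component. So a vector with $K$ $i$-neighbors has one whose first component at $i$ is different. Projecting a witness for $K$-DS shattering to first components therefore gives a witness for DS shattering by $\mcH_d$.
\end{proof}

\subsection{The adversary}

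In the next lemma, $\rho$ is the clean probability of the region that the adversary attacks.

\begin{lemma}
\label{lem:attack}
Let $G$ be a world graph with breadth at most $d$, density at least $\delta$, and ambiguity at least $\ell$, where each edge is covered $c$ times. Let $\rho\in(0,1]$ satisfy
\begin{equation}
\label{eqn:budget}
\frac{\alpha\rho}{\alpha\rho+1-\alpha}\le\delta.
\end{equation}
Then for all $n$ and $k$,
\[
\err^{\ada}_n(\mcH_{K,d},\alpha,k)\ge\rho\cdot\frac c{c+1}\cdot\left(1-\frac k{K\ell}\right).
\]
\end{lemma}

Repeating the list of matchings makes $c$ arbitrarily large. So the same bound holds without the factor $c/(c+1)$.

\begin{proof}
Let $\mcM$ be the list of matchings, so that $c|E|/|\mcM|\ge\ell$. Fix a learner.

\medskip\noindent\textbf{A random instance.} A \emph{tag} is either a type or an entry of the list $\mcM$. The pattern of a type $a$ is $P(a)=\{a\}$. The pattern $P(\sigma)$ of a matching $\sigma$ is the set of types that it covers. Let $M=n(|\mcT|+|\mcM|)$. A \emph{tagging} assigns tags to the points of $[M]$ so that each tag is used exactly $n$ times.

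Draw a world $w$ with probability $|N(w)|/|E|$. Independently, draw a uniform tagging $\tau$. For each $x\in[M]$ independently, draw $s(x)$ uniformly from the tables with pattern $P(\tau(x))$, and draw $f(x)$ uniformly from $[K]$. Outside $[M]$, set $s=0$ and $f=1$. The target is $(h_{G,w,s},f)$.

For $a\in N(w)$, let $X_a$ be the set of points whose tag is $a$ or a matching containing $(w,a)$. These sets are disjoint, and each has size $U=n(c+1)$. Since the matchings are induced,
\begin{equation}
\label{eqn:trace}
P(\tau(x))\cap N(w)=\{a\}\qquad\text{for all }x\in X_a.
\end{equation}
So a point $x\in X_a$ has label $(\name_a(s),f(x))$. We say that such an example has type $a$. The distribution $\mcD$ puts mass $1-\rho$ on the point $0$, and spreads mass $\rho$ uniformly over $\bigcup_{a\in N(w)}X_a$.

\medskip\noindent\textbf{The corruption.} Let $\gamma=\alpha\rho+1-\alpha$. The adversary knows $(w,\tau,s,f)$, and proceeds as follows.
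\begin{enumerate}
\item It gives each dirty position an independent type. Type $a$ is chosen with probability
\[
\frac1{1-\alpha}\left(\frac\gamma{|\mcT|}-\frac{\alpha\rho}{|N(w)|}\cdot\mathbf 1[a\in N(w)]\right).
\]
These numbers sum to $1$, and are nonnegative by \eqref{eqn:budget}.
\item A dirty position of type $a\in N(w)$ receives an independent uniform point of $X_a$. For each $a\notin N(w)$, the positions of type $a$ draw independent uniform elements of $[U]$. The distinct elements drawn are then mapped by a uniform injection to the $n$ points with tag $a$.
\item For each $a\in N(w)$, the adversary permutes the tags within $X_a$ uniformly at random, subject to every training point in $X_a$ receiving the tag $a$. This is possible because there are at most $n$ training points. Call the new tagging $\tilde\tau$.
\item For each $x\in[M]$, it flips the bits $s(x)_{w,b}$ for $b\in P(\tau(x))\triangle P(\tilde\tau(x))$. By \eqref{eqn:trace}, all such $b$ lie outside $N(w)$, so these bits exist. The new key $\tilde s$ satisfies $\Lambda(\tilde s(x))=P(\tilde\tau(x))$.
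\item A dirty position with type $a$ and point $x$ receives the label $(\name_a(\tilde s),f(x))$.
\end{enumerate}
Step 3 is where adaptivity is used. The key changes only in row $w$. By (P2), \emph{every} example of type $a$ at a point $x$ has label $(\name_a(\tilde s),f(x))$, whether it is clean, dirty, or the test example.

\medskip\noindent\textbf{The sample is independent of the world.} Let $V$ consist of the types and points of the $n$ positions, the tagging $\tilde\tau$, the key $\tilde s$, and the values of $f$ on the training points. The training sample is a function of $V$. We show that the law of $V$ given $w$ does not depend on $w$.

First, the positions are independent. Each holds the point $0$ with probability $1-\gamma$, and has type $a$ with probability $\gamma/|\mcT|$, for every $a\in\mcT$.

Second, condition on the types, and consider which positions hold equal points. Positions of different types hold different points. Within each type, the equalities are those of independent uniform draws from a set of size $U$, and they are independent across types.

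Third, condition on these equalities too. Every training point of type $a$ has tag $a$ under $\tilde\tau$. The pairs consisting of a sequence of training points and a tagging that obey these constraints form a single orbit under the permutations of $[M]$. The whole experiment is invariant under such permutations. So the pair is uniform on this orbit, which does not depend on $w$.

Finally, the training points and $\tilde\tau$ were generated without using $s$ or $f$. Given them, and given $w$ and $\tau$, each $\tilde s(x)$ equals $s(x)$ plus a fixed table. Hence the tables $\tilde s(x)$ are independent, and each is uniform among the tables with pattern $P(\tilde\tau(x))$. The values of $f$ remain independent and uniform. This proves that $V$ is independent of $w$.

\medskip\noindent\textbf{The error.} Condition on $V$, on the learner's randomness, and on the event that the test point $x$ is not $0$. This event has probability $\rho$. The output $\mu$ is now fixed. The sets $X_a$ are the same for $\tau$ and $\tilde\tau$, so they are determined by $w$ and $V$. Each possible pair $(w,x)$ has probability
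\[
\frac{|N(w)|}{|E|}\cdot\frac1{U|N(w)|}=\frac1{U|E|}.
\]
Consider a point $x$ whose tag under $\tilde\tau$ is a matching $\sigma$. It occurs in $|\sigma|$ pairs, one for each edge of $\sigma$, and these pairs give $x$ distinct names. Also, $x$ is not a training point, so $f(x)$ is still uniform. Thus $x$ has $K|\sigma|$ equally likely labels, and $\mu(x)$ contains at most $k$ of them. Summing over the $n$ points with each tag $\sigma$, the conditional error is at least
\[
\frac n{U|E|}\sum_{\sigma\in\mcM}\left(|\sigma|-\frac kK\right)=\frac{c|E|-|\mcM|k/K}{(c+1)|E|}\ge\frac c{c+1}\left(1-\frac k{K\ell}\right).
\]
By averaging, some fixed choice of $(w,\tau,s,f)$ gives the claimed error.
\end{proof}

\subsection{Proofs of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}, part 2]
The dimension bound is Lemma~\ref{lem:dimension}. Let $\rho=3\eps$ and $q=1+(1-\alpha)/(\alpha\rho)$, so that \eqref{eqn:budget} holds with $\delta=1/q$. We have $q\ge2$ and $q\ge1/(6\alpha\eps)$, and hence $q^4\ge8q\ge1/(\alpha\eps)$. Let $\ell$ be the ambiguity given by Corollary~\ref{cor:graphs}. If $k\le K\ell/2$, then Lemma~\ref{lem:attack} gives error at least $\rho/2>\eps$ for every $n$. So $k>K\ell/2$, which implies both inequalities.
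\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:small}]
For $k=1$, apply Lemma~\ref{lem:attack} to $G_d$. Condition \eqref{eqn:budget} reads $\alpha\rho\le\eta d$, and $\ell=2$.

For $k\le2^d$, let $r=\lceil6\log_2(8kd)\rceil=O(\log(2kd))$. Suppose first that $17r\le d$, and let $\nu=2^{-17r/d}$. Then $\nu\ge1/2$ and $1-\nu\ge17r/(2d)\ge2^{1-r}$. Lemma~\ref{lem:rs} gives breadth at most $d$, ambiguity at least $2k$, and density at least $\nu^2\ge\max\{1/4,\,1-24r/d\}$. For $\rho=\min\{1,\eta d/(96r)\}$ we have $\alpha\rho(1-\nu^2)\le\eta/4\le\eta\nu^2$, which is \eqref{eqn:budget}. The error is at least $\rho/2$.

If $17r>d$, it suffices to prove a lower bound of $\Omega(\eta)$. Corollary~\ref{cor:graphs} with the constant $q=8^{480}$ gives ambiguity at least $8^d/2\ge2k$, and $\rho=\eta/q$ satisfies \eqref{eqn:budget}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
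Let $n_0=\lfloor\log_2(p)/(9d^3)\rfloor$, and assume $n_0\ge1$. Apply Lemma~\ref{lem:attack} to $G_d$, with $K=k=c=\rho=1$. This gives error at least $1/4$. For $n\le n_0$, the proof uses only keys supported on $[M_0]$, where $M_0=n_0(d+1)(d+2)/2\le3n_0d^2$. Keep only the hypotheses $h_{G_d,w,s}$ with such keys. A table has $d+1$ bits, so the number of labels is at most $1+2(d+1)2^{6n_0d^3}\le p$.
\end{proof}

\section{Finite \texorpdfstring{$K$}{K}-DS dimension is sufficient}
\label{sec:sufficiency}

In this section, $\mcH$ has $K$-DS dimension at most $d$, and $\mcA$ is the map from Fact~\ref{fact:oig}. We denote the corrupted sample by $Z$, and its restriction to a set $I$ of positions by $Z_I$.

\subsection{Adaptive and targeted adversaries}

\begin{algo}[Voting over subsamples of size $t$]
\label{algo:vote}
Given a point $x$, let the \emph{score} of a label $y$ be the number of $t$-subsets $I\subseteq[n]$ such that $Z_I$ is realizable and $y\in\mcA(Z_I)(x)$. Output the labels whose score exceeds $\frac K{k+1}\binom nt$.
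\end{algo}

The scores sum to at most $K\binom nt$, so the list has at most $k$ labels. The adversary cannot remove the votes cast by clean subsamples, and these are the only votes that we count.

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}, part 1]
We may assume $n\ge d$. Run Algorithm~\ref{algo:vote} with $t=d$, and let $B=\frac K{k+1}\binom nd$. Condition on the set of clean positions. Let $z_1,\dots,z_m$ be the clean examples, and let $z_0$ be the test example.

Call $i\in\{0,\dots,m\}$ \emph{weak} if at most $B$ of the $d$-subsets $J\subseteq\{0,\dots,m\}\setminus\{i\}$ satisfy $y_i\in\mcA(z_J)(x_i)$. Whatever the adversary does, the learner errs only if $0$ is weak.

Let $b$ be the number of weak indices, and suppose that $b>d$. By Fact~\ref{fact:oig}, every set of $d+1$ weak indices contains one that is predicted correctly from the other $d$. Hence $\binom b{d+1}\le bB$, and so
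\[
\left(\frac{b-d}n\right)^d\le\frac{\binom{b-1}d}{\binom nd}\le\frac{(d+1)K}{k+1}.
\]
Since $d+1\le2^d$, we always have $b\le d+2n(K/k)^{1/d}$. By exchangeability, $0$ is weak with probability $\E[b]/(m+1)$. Averaging over $m\sim\mathrm{Bin}(n,\alpha)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
We have just shown that (1) implies (2). Clearly (2) implies (3), and (3) implies (1) by Proposition~\ref{prop:necessity}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:small}]
Run Algorithm~\ref{algo:vote} with $K=1$, $t=\lfloor\log(k+1)/(8\eta)\rfloor$ and $n\ge t/\eta$. With probability $1-o(1)$ as $n\to\infty$, at least $(1-2\eta)n$ positions are clean. The fraction of $t$-subsets that are entirely clean is then at least
\[
(1-3\eta)^t\ge e^{-4\eta t}\ge(k+1)^{-1/2}.
\]
Suppose that fewer than a quarter of the clean $t$-subsets miss the test label. Then its score exceeds $\frac34(k+1)^{-1/2}\binom nt\ge\frac1{k+1}\binom nt$, and the learner is correct. By Fact~\ref{fact:oig} and Markov's inequality, this supposition fails with probability at most $4d/(t+1)\le32\eta d/\log(k+1)$.
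\end{proof}

\subsection{Oblivious and malicious adversaries}

Let $u\mapsto\theta+\lambda u$ be the line through a linear piece of $\varphi=\varphi_{K,k}$ that contains $1/\alpha$. By concavity, this line lies above $\varphi$, and it meets $\varphi$ at $1/\alpha$. We have $0<\lambda\le1$ and $\theta+\lambda\ge\varphi(1)=0$, so $\theta\ge-1$. Define
\[
\pi(q)=(1-\theta-\lambda/q)_+\quad\text{for }q\in(0,1],\qquad\pi(0)=0.
\]
Then $0\le\pi\le1$, and
\begin{equation}
\label{eqn:miss}
1-\pi(q)\le\theta+\lambda/q\qquad\text{for }q\in(0,1].
\end{equation}
The function $\pi$ tells us how to round a mixture of $K$-lists to a single $k$-list.

\begin{lemma}[Rounding]
\label{lem:round}
Let $\omega$ be a finitely supported distribution on $K$-list hypotheses, and let $q_\omega(x,y)=\Pr_{g\sim\omega}[y\in g(x)]$. There is a random $k$-list hypothesis $\mu$ with $\Pr[y\in\mu(x)]=\pi(q_\omega(x,y))$ for all $x,y$.
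\end{lemma}
\begin{proof}
Fix $x$, and let $q_1,\dots,q_L$ be the values $q_\omega(x,y)$ over the labels $y$ at which $\pi$ is positive. They sum to at most $K$. We claim that $\sum_i\pi(q_i)\le k$. This is clear if $L<K$. Otherwise, Cauchy--Schwarz and \eqref{eqn:phi-dominates} give
\[
\sum_i\pi(q_i)=L(1-\theta)-\lambda\sum_i\frac1{q_i}\le L\left(1-\theta-\frac{\lambda L}K\right)\le L\big(1-\varphi(L/K)\big)\le k.
\]
Place disjoint half-open intervals of lengths $\pi(q_i)$ in $[0,k)$. Draw $u$ uniformly from $[0,1)$, and select the labels whose intervals meet $u+\mathbb Z$. The same $u$ can be used for all $x$.
\end{proof}

\begin{algo}[Reweighting, with parameters $t\in\N$ and $\zeta>0$]
\label{algo:mw}
\leavevmode
\begin{enumerate}
\item Let $\mcF$ consist of the hypotheses $\mcA(Z_I)$, where $I$ ranges over the sets of at most $t$ positions, among the first $\lfloor n/2\rfloor$, for which $Z_I$ is realizable. Give each $g\in\mcF$ weight $1$.
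\item Process the remaining $T=\lceil n/2\rceil$ examples $(x_j,y_j)$ in order. In round $j$, let $\omega_j$ be the normalized weights, and multiply the weight of each $g\in\mcF$ by $1+\zeta R_j(g)$, where
\[
R_j(g)=\mathbf 1[y_j\in g(x_j)]\cdot\big(1-\pi(q_{\omega_j}(x_j,y_j))-\theta\big)_+.
\]
\item Choose $j\in[T]$ uniformly, and output the rounding of $\omega_j$ given by Lemma~\ref{lem:round}.
\end{enumerate}
\end{algo}

A hypothesis gains the most weight when it covers an example that the rounded list would have missed.

\begin{proof}[Proof of Theorem~\ref{thm:oblivious}, part 1]
We have $|\mcF|\le n^t$. Let $g^*\in\mcF$ be trained on the first $t$ clean examples of the first half, or on all of them if there are fewer than $t$. By Fact~\ref{fact:oig},
\[
e^*:=\E[\err_\mcD(g^*)]\le\frac dt+\frac{2d}{\alpha n}.
\]

We have $0\le R_j\le2$. By \eqref{eqn:miss}, $\E_{g\sim\omega_j}[R_j(g)]\le\lambda$ for every example, clean or dirty. So the final total weight is at most $n^te^{\zeta\lambda T}$. We compare this with the weight of $g^*$. That weight does not decrease in dirty rounds, and in clean rounds we use $\log(1+\zeta R)\ge\zeta R-2\zeta^2$. This gives
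\begin{equation}
\label{eqn:regret}
\sum_{j\text{ clean}}\big(R_j(g^*)-2\zeta\big)\le\lambda T+\frac{t\log n}\zeta.
\end{equation}

Let $e_j$ be the expected error on $\mcD$ of the rounding of $\omega_j$. Against a malicious adversary, $\omega_j$ and $g^*$ are determined by the earlier positions. Given those positions, round $j$ is clean with probability $\alpha$, and its example is then a fresh draw from $\mcD$. This is the step that fails for adaptive adversaries. Since
\[
R_j(g^*)\ge1-\pi(q_{\omega_j}(x_j,y_j))-\theta-2\cdot\mathbf 1[y_j\notin g^*(x_j)],
\]
the left side of \eqref{eqn:regret} has expectation at least $\alpha\sum_j(e_j-\theta-2e^*-2\zeta)$. The error of the algorithm is therefore
\[
\frac1T\sum_je_j\le\theta+\frac\lambda\alpha+2e^*+2\zeta+\frac{2t\log n}{\zeta\alpha n}.
\]
Here $\theta+\lambda/\alpha=\varphi(1/\alpha)$. Let $\zeta=(d\log n/(\alpha n))^{1/3}$, which we may assume is at most $1$, and let $t=\lceil d/\zeta\rceil\le2d/\zeta$. The last three terms are then at most $6\zeta$, $2\zeta$ and $4\zeta$, respectively.
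\end{proof}

We close by showing that the separation for $K=1$ requires a failure of uniform convergence. Recall that the \emph{graph dimension} of $\mcH$ is the VC dimension of the sets $\{(x,y):h(x)=y\}$, for $h\in\mcH$. It is finite for every PAC learnable class with finitely many labels \cite{BCHL95}.

\begin{proposition}
\label{prop:uc}
If $\mcH$ has finite graph dimension, then $\limsup_n\err^{\ada}_n(\mcH,\alpha,k)\le\varphi_{1,k}(1/\alpha)$.
\end{proposition}
\begin{proof}
Let $J$ be the set of positions whose examples agree with some $h\in\mcH$. Choose a finitely supported distribution $\omega$ on $\mcH$ that maximizes $\sum_{j\in J}\log q_\omega(x_j,y_j)$. A maximizer exists because $\mcH$ has only finitely many agreement patterns on $Z$. Output the rounding of $\omega$.

By first-order optimality in the direction of the target, $\sum_{j\text{ clean}}1/q_\omega(x_j,y_j)\le|J|\le n$. By \eqref{eqn:miss}, the average of $1-\pi(q_\omega)$ over the $m$ clean examples is at most $\theta+\lambda n/m$. This tends in probability to $\varphi_{1,k}(1/\alpha)$.

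The functions $q_\omega$ lie in the convex hull of a VC class, and $\pi$ is Lipschitz. By the contraction lemma \cite[Chapter 26]{SB14}, the functions $1-\pi(q_\omega)$ have vanishing Rademacher complexity. Their clean averages therefore converge to their expectations uniformly over $\omega$, and in particular for the $\omega$ that the adversary induces.
\end{proof}

\end{document}
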